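# Network Vulnerability at an Exact Disruption Level: An $O(n^{1/4+\varepsilon})$-Approximation and Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**—The β-disruptor problem asks for the cheapest set of network elements whose failure leaves at most a β fraction of all vertex pairs strongly connected. Its known polylogarithmic algorithms are pseudo-approximations: they are allowed to miss the prescribed level β. We study the price of meeting that level. For every fixed $\varepsilon>0$, we give a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation for directed graphs, for every β and arbitrary nonnegative vertex and edge costs. Under the Hypergraph Dense versus Random conjecture, the exponent $1/4$ is optimal for every fixed $0<\beta<1$, both for unit-cost vertex deletion and for unit-cost directed edge deletion. The main ingredient is an algorithm for size-constrained directed cuts that beats the square-root bound of general submodular methods.

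**Index Terms**—Network vulnerability, pairwise connectivity, directed cuts, approximation algorithm, log-density.

## 1 INTRODUCTION

An operator who must keep a given fraction of a network's node pairs connected needs to know the cheapest attack that violates this requirement. Dinh, Xuan, Thai, Pardalos and Znati [1] formalized the question as the β-disruptor problem. Their algorithms reach a weaker level $\beta'>\beta$, at a cost within a polylogarithmic factor of the optimum for β.

Such a guarantee gives no upper bound on the cost of reaching β itself. A network may shed most of the required pairs at a single cut vertex and make the remaining ones very expensive. An estimate of the vulnerability at a given level therefore calls for a true approximation.

The contributions of this paper are as follows.

- For every fixed $\varepsilon>0$, a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation for β-vertex disruptor, β-edge disruptor and their joint version. It applies to directed graphs with arbitrary costs and does not relax β (Theorem 3).
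- A lower bound of $n^{1/4-\varepsilon}$ for every fixed $0<\beta<1$, assuming the Hypergraph Dense versus Random conjecture. It holds for vertex deletion and for directed edge deletion, with unit costs (Theorem 1).
- The same upper bound for cutting off at least $K$ vertices of a directed graph from a root (Corollary 1).

### 1.1 Model and Definitions

Let $G$ be a directed graph on $n$ vertices. Its pairwise connectivity $\mathcal P(G)$ is the sum of $\binom{|C|}{2}$ over its strongly connected components (SCCs) $C$. Vertices and arcs have nonnegative rational costs.

*Definition 1:* A *β-disruptor* is a set $\mathcal D$ of vertices and arcs with $\mathcal P(G-\mathcal D)\le\beta\binom n2$. Its minimum cost is denoted OPT.

The vertex and edge versions arise by making the other kind of deletion prohibitively expensive. An undirected edge can be replaced by two opposite arcs, at the loss of a factor 2.

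A *rooted network* has a vertex set $V$, an additional root $r$, and arc capacities $c(e)$. We write $\partial Y$ for the arcs leaving $Y\subseteq V$, and $|b|$ for the sum of a nonnegative vector $b$. A flow *routes* $b$ if it sends $b(v)$ units from every $v$ to $r$. Its *congestion* is its largest ratio of flow to capacity.

### 1.2 Related Work

The pseudo-approximation ratios of [1] are $O(\log^{1.5}n)$ for edges and $O(\log n\log\log n)$ for vertices. Dinh and Thai [2] obtained $O(\sqrt{\log n})$ for joint attacks, again relaxing β. The budgeted form is the critical node problem [3], and single failures in directed graphs are treated in [4]. We know of no published true approximation for the general directed problem with a ratio comparable to ours.

Exact size constraints are well understood for undirected edge cuts [5]. For minimum hypergraph bisection, Räcke, Schwartz and Stotz [6] give ratio $\tilde O(\sqrt n)$ and conditional hardness $n^{1/4-\varepsilon}$. The cost of cutting a set off from a root is submodular, but size-constrained submodular minimization has a barrier of order $\sqrt{n/\log n}$ in the oracle model [7].

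The closest work is the $O(m^{1/4+\varepsilon})$-approximation of Chlamtáč, Dinitz and Makarychev [8] for Minimum $k$-Union with $m$ sets, which builds on the log-density method of [9]. That problem corresponds to a network with one layer of removable elements. Our shrinking and growth steps are flow analogues of their hair and backbone steps, and our lower bound is a direct adaptation of theirs. The staged absorption in Lemma 5 follows the idea of local flow diffusion [10].

General networks add two difficulties. A cut may lie anywhere along a long path, and the path a vertex must use depends on which other vertices are routed with it. Sections 4 and 5 overcome these.

## 2 HARDNESS RESULT

We use the following case of [8, Conjecture 1.5], read as applying to randomized algorithms.

*Conjecture 1 (Hypergraph Dense versus Random):* For every constant $h\ge3$ and all sufficiently small $\eta>0$, no polynomial-time algorithm distinguishes with high probability between the following $h$-uniform hypergraphs on $q$ points:

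- a random one, with edge probability $q^{2-h}$;
- an arbitrary one in which some $\sqrt q$ points span at least $s=\lfloor q^{1-\eta}/h\rfloor$ hyperedges.

**Theorem 1:** Assume Conjecture 1, and fix $0<\beta<1$ and $\varepsilon>0$. No polynomial-time algorithm approximates unit-cost β-vertex disruptor within $n^{1/4-\varepsilon}$, even on connected undirected graphs. The same holds for unit-cost β-edge disruptor on strongly connected directed graphs.

*Proof:* Take $\eta\le\varepsilon$ small, $h\ge4/\eta$, and $d=\lfloor s/4\rfloor$. In the random case, any $d$ points span at most $q^{-2}$ hyperedges in expectation. The probability that some $d$ points span $d$ hyperedges is therefore at most $q^dq^{-2d}$. We may also assume there are at most $q^2$ hyperedges, since this holds with high probability in the random case.

Build a *core* of $n_0$ vertices, with a vertex for each point and each hyperedge.

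- In the vertex version, the points form a clique and each hyperedge is adjacent to its points.
- In the edge version, the core also contains a hub. Arcs lead from the hub to every other core vertex, from each hyperedge to its points, and from each point to the hub.

Let $n$ be least with $\beta\binom n2\ge\binom{n_0-s}2$. Then $n_0+2\le n=O(n_0)$ for large $q$, and $\beta\binom n2<\binom{n_0-s}2+n$. Pad the graph to $n$ vertices. In the vertex version use a star whose center is adjacent to a point. In the edge version use a directed cycle through the hub.

In the dense case, one deletion destroys the padding. Deleting the $\sqrt q$ points, or their arcs to the hub, isolates $s$ hyperedges. So $\mathrm{OPT}\le\sqrt q+1$.

In the random case, consider any $d$ deletions. Charge a deleted core vertex to itself. Charge a deleted core arc to its non-hub end if it meets the hub, and to its tail otherwise. All uncharged core vertices remain in one component, except hyperedges whose points are all charged. This component has at least $n_0-s/2$ vertices, which leaves more than $\beta\binom n2$ pairs. So $\mathrm{OPT}>d$.

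The gap is $\Omega(q^{1/2-\eta})=\Omega(n^{1/4-\eta/2})$. ∎

## 3 APPROXIMATING β-DISRUPTOR USING ROOTED CUTS

Given a rooted network and an integer $K\ge1$, call $Y\subseteq V$ *cheap* if $c(\partial Y)<\min\{|Y|,K\}$. The following theorem is proved in Sections 4 and 5.

**Theorem 2:** Fix $0<\varepsilon<1/100$. Let $n\ge|V|$ be sufficiently large, and put $\alpha=\lceil n^{1/4+\varepsilon}\rceil$. There is an expected polynomial-time algorithm that finds a cheap set whenever some $X\subseteq V$ has $|X|\ge K$ and $c(\partial X)\le K/\alpha$.

For an SCC $C$ with $n_C\ge2$ vertices, let $C'$ be its split graph, as in [1]. Each vertex $v$ becomes an arc $v^-v^+$, and each arc $uv$ becomes $u^+v^-$, with costs preserved. A directed cut of $C'$ specifies deletions in $G$. Its *gain* is the resulting decrease of $\mathcal P$.

In this section we apply Theorem 2 with size parameter $2n$, increased to a large constant if necessary. Thus $\alpha=O(n^{1/4+\varepsilon})$.

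> **Algorithm 1. β-Disruptor**
>
> 1. Delete all elements of cost zero.
> 2. While the excess $\Gamma=\mathcal P(G)-\lfloor\beta\binom n2\rfloor$ is positive, do steps 3–5.
> 3. For each nontrivial SCC $C$, take as a candidate an $O(\log n)$-approximate directed sparsest cut of $C'$ [11]. The sparsity of a cut is its cost divided by the product of the sizes of its sides.
> 4. For each $C'$ and its reverse, try every $K\le n_C$ and every power of two $o$ between the least cost and twice the total cost. Multiply costs by $K/(2\alpha o)$, and join every vertex to a new root with capacity $K/n_C$. If Theorem 2 returns a set, take its cut as a candidate.
> 5. Delete the candidate minimizing $\text{cost}/\min\{\text{gain},\Gamma\}$.

*Lemma 1:* The minimum in step 5 is $O(\alpha\log n)\,\mathrm{OPT}/\Gamma$.

*Proof:* Consider a cut of $C'$ whose smaller side has $y$ vertices. At least $y/2$ vertices of $C$ have a copy on that side. Each of them is deleted or ends in an SCC of size at most $n_C/2$. The gain is therefore at least $yn_C/8$.

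Apply an optimal disruptor to the current graph. Suppose it spends $o_C$ in $C$ and disconnects $\Gamma_C$ pairs there. Some $C$ has $\Gamma_C>0$ and $o_C/\Gamma_C\le\mathrm{OPT}/\Gamma$.

Order the SCCs that remain of $C'$ topologically, and take the one containing the median vertex. Let $X$ be the larger of the parts before and after it, and let $K=|X|\le n_C$. In $C'$ or its reverse, $\partial X$ costs at most $o_C$. At most $2K$ vertices of $C'$ lie outside the median SCC, so $\Gamma_C\le Kn_C$.

Suppose $K\le n_C/(2\alpha)$, and take $o_C\le o<2o_C$. The capacity of $\partial X$ in step 4 is at most $K/(2\alpha)+K^2/n_C\le K/\alpha$, so a cheap set $Y$ is found. Its root arcs force $y=|Y|<n_C$. Its cost is at most $4\alpha o_C\min\{1,y/K\}$.

If $K>n_C/(2\alpha)$, the cut of step 3 costs $O(\log n)\,o_Cy/K$, and $y/K\le2\alpha$.

In both cases the cost is $O(\alpha\log n)\,o_C\min\{1,\text{gain}/\Gamma_C\}$. Both $o_C/\Gamma_C$ and $o_C/\Gamma$ are at most $\mathrm{OPT}/\Gamma$. ∎

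**Theorem 3:** For every fixed $\varepsilon>0$, a β-disruptor of cost $O(n^{1/4+\varepsilon})\,\mathrm{OPT}$ can be found in expected polynomial time. This holds for every directed graph, all nonnegative costs, and every $\beta\in[0,1]$.

*Proof:* The excess is an integer below $n^2$. Lemma 1 and the harmonic sum bound the total cost by $O(\alpha\log^2n)\,\mathrm{OPT}$. Run the algorithm with a smaller ε to absorb the logarithms. ∎

*Corollary 1:* The same ratio holds for deleting a minimum-cost set of arcs so that at least $K$ vertices cannot reach a given root.

*Proof:* An optimum of zero is easy to detect. Otherwise guess an upper bound $o$ within a factor 2 of the optimum. Scale costs by $K/(\alpha o)$, cut off and remove a cheap set $Y$, decrease $K$ by $|Y|$, and repeat. A step costs at most $\alpha o\min\{|Y|,K\}/K$, so the total is $O(\alpha o\log n)$. ∎

## 4 COVERS AND FLOWS

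The algorithm for Theorem 2 tries to route polynomially many vectors, and any failure exposes a cheap set. We show that if nothing fails, it produces ever better covers of the hidden set $X$, which is impossible.

Fix $X$ as in Theorem 2, and fix $S\subseteq X$ with $|S|=K$. Put
$$k=K/\alpha,\qquad \rho=k/\alpha,\qquad \xi=n/\alpha^4=\Theta(n^{-4\varepsilon}).$$
Thus $c(\partial X)\le k$. Merge parallel arcs, drop arcs of capacity zero, and cap capacities at $n$. This does not change the cheap sets.

We write $a\lesssim b$ for $a\le n^{o(1)}b$. We write $a\ll b$ for $a\lesssim n^{-\zeta}b$, where $\zeta>0$ depends only on ε. Let $\delta=1/\log\log\log\log n$ and $\Lambda=\lceil n^\delta\rceil$. Both Λ and $(\log n)^{O(1/\delta)}$ are $\lesssim1$.

The constructions below never use $X$ or $S$. Each is run for all of the polynomially many choices of its parameters, and the analysis selects a successful choice.

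### 4.1 Tests and Covers

To *test* a vector $b\in[0,1]^V$ with $|b|\le K$, we try to route it with congestion 1. On failure, a minimum cut gives $Y$ with $c(\partial Y)<b(Y)$, and this $Y$ is cheap. **From now on, assume that every test succeeds.** By scaling and testing, we can route any vector with entries $\lesssim1$ and sum $\lesssim K$ with congestion $\lesssim1$.

The algorithm keeps a list of sets, initially $V$ and the singletons. Listing a vector means listing its upper level sets. Each listed set $W$ is split into $\lceil|W|/K\rceil$ *blocks* of size at most $K$, which are listed and whose indicators are tested. Hence $k\ge1$ and $|W\cap X|\le k+|W|/\alpha$.

*Definition 2:* Let $S'\subseteq X$ have size $A$. A *cover of $S'$ with count $N$ and volume $Z$* consists of $\lesssim N$ listed sets, of total size $\lesssim Z$, that together contain $\gtrsim A$ vertices of $S'$. A *$(\mu,\nu)$-cover* is a cover of $S$ with count $\alpha\mu$ and volume $\alpha K\nu$.

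Covers satisfy
$$A\lesssim Nk+Z/\alpha,\qquad \mu+\nu\gtrsim1,\qquad \mu,\nu\gtrsim1/\alpha.\tag{1}$$
The *potential* of a $(\mu,\nu)$-cover is $\Phi=\mu^\kappa\nu$. Here $\kappa=1$ if $k\le\alpha$, and $\kappa=\log\alpha/\log k$ otherwise. Note that $k^\kappa\le\alpha$, and that $\Phi\gtrsim1/n$ by (1).

*Lemma 2 (Rounding):* Let $y_j\in[0,1]^V$ be listed vectors with weights $a_j\ge0$. Suppose that
$$\sum_ja_j\lesssim N,\qquad\sum_ja_j|y_j|\lesssim Z,\qquad\sum_{t\in S'}\min\Big\{1,\sum_ja_jy_j(t)\Big\}\gtrsim|S'|.$$
Then their level sets contain a cover of $S'$ with count $N$ and volume $Z$.

*Proof:* Write each $y_j$ as a combination of indicators of its level sets, with coefficients summing to at most 1. Sample each level set independently, with probability $a_j$ times its coefficient, capped at 1. The expected coverage is $\gtrsim|S'|$, so the coverage is $\gtrsim|S'|$ with probability $\gtrsim1$. Markov's inequality bounds the count and the volume. ∎

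*Lemma 3 (Shrinking):* A $(\mu,\nu)$-cover with $\nu\ge\mu$ yields a $(k\mu,\nu/\alpha)$-cover by subsets of its sets. The potential does not increase.

*Proof:* For $t\in W$, let $f_t$ be the unit flow of $t$ in the test of its block. For each arc $e$, list the vector $y_{W,e}(t)=f_t(e)/c(e)$ on $W$. Its sum is at most $\lceil|W|/K\rceil$.

Give this vector weight $c(e)$ when $W$ is in the cover and $e\in\partial X$. Every $t\in W\cap X$ is then covered with weight at least 1. Lemma 2 gives count $kN$ and volume $k(N+Z/K)\le2Z/\alpha$. ∎

### 4.2 Routing with Low Energy

*Lemma 4 (Joint routing):* Let $b_i$ be polynomially many vectors with entries $\lesssim1$ and sums $\lesssim K$. Let $1\le D\le n^{O(1)}$. Suppose $\sum_i|b_i|\lesssim DK$, and $\sum_ib_i$ is routable with congestion $\theta D$. Then we can route each $b_i$ with congestion $2\theta+n^{o(1)}$, so that all the flows together have congestion $(4\theta+n^{o(1)})D$.

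*Proof:* Assign the vectors independently to $\lceil D\rceil$ random groups. By Chernoff bounds, with high probability each group has sum $\lesssim K$ and exceeds twice its mean by $\lesssim1$ in every coordinate. Resample until this holds.

In each group, route the part below twice the mean by the given routing, and route the excess by a test. Decompose the resulting flow among the members of the group. ∎

In particular, suppose that $|U|\ge K$, that the $b_i$ are indicators of subsets of $U$ of size at most $K$, and that each vertex is in at most $m$ of them. Testing $(K/|U|)\mathbf 1_U$ shows that the lemma applies with $D=m|U|/K$ and $\theta=1$.

*Lemma 5 (Low energy):* Let $g\ge1$ and $1\le D\le n^{O(1)}$. Commodities $t$ have source vectors $p_t$ with $|p_t|\le1$. They are divided into batches of sizes $w_i$, where $gw_i\lesssim K$ and $g\sum_iw_i\lesssim DK$. Suppose the vectors $b_i=g\sum_{t\in i}p_t$ are routed with congestion $\lesssim1$ each and $\lesssim D$ together.

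Then we can route each $p_t$ on polynomially many weighted walks, each with a designated initial segment called its *front*, so that:

(a) each batch has congestion $\lesssim1/g$, and all batches together have congestion $\lesssim D/g$;

(b) the flow $f_t$ on the fronts of each commodity has *energy* $\sum_ef_t(e)^2/c(e)\lesssim1$;

(c) the walks of batch $i$ whose fronts end in $X$ have total weight $\lesssim w_i/\alpha$.

*Proof:* We work in stages $j=0,1,\dots$ with scales $s_j=g\Lambda^j$. In stage $j$, batch $i$ has a supply of sum at most $s_jw_i$, routed by an acyclic flow ψ. Stage 0 uses the given flows. The first stage with $s_jw_i\ge K$ is *final* for the batch.

In a nonfinal stage, truncate ψ in topological order. Each vertex absorbs as much as it can, up to one unit, and forwards the rest without exceeding ψ on any arc. Call the result $\psi'$. A vertex that forwards anything has absorbed a full unit, so there are at most $s_jw_i$ such vertices.

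The next supply is Λ times the absorbed vector. Its entries are at most Λ, and $\Lambda(\psi-\psi')$ routes it. Reroute these supplies by Lemma 4 with parameter $D\Lambda^{j+1}$. There are $O(1/\delta)$ stages. By induction, the flows of stage $j$ therefore have congestion $\lesssim1$ each and $\lesssim D\Lambda^j$ together.

A commodity follows the Markov chain of $\psi'$ and moves to the next stage when absorbed. In the final stage it follows ψ to the root. Its front is the part before the final stage. In a nonfinal stage the batch sends $\psi'/s_j$, and in the final stage it sends $\psi/s_j$. This gives (a). The final supply puts $\lesssim k$ units in $X$, which corresponds to weight $\lesssim k/s_j\le w_i/\alpha$. This gives (c).

For (b), fix a nonfinal stage and a vertex $v$ with outflow $\psi'(v)>0$. Let $z_t\le1$ be the amount of commodity $t$ leaving $v$, so that $\sum_tz_t=\psi'(v)/s_j$. On the arcs out of $v$, the commodities of the batch have total energy
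$$\sum_tz_t^2\sum_e\frac{\psi'(e)^2}{c(e)\,\psi'(v)^2}\;\lesssim\;\frac{\psi'(v)}{s_j}\cdot\frac1{\psi'(v)}=\frac1{s_j}.$$
The stage thus contributes $\lesssim w_i$. Applying Cauchy–Schwarz across the stages and then Markov's inequality, half the commodities of each batch satisfy (b). Keep their flows and repeat the construction on the others, for $O(\log n)$ rounds. Finally, decompose each commodity's staged flow into walks. ∎

We always discard walks whose weight is below a sufficiently small inverse polynomial. This loses at most $1/n$ per commodity.

### 4.3 Signatures

*Definition 3:* Let $|U|\ge K$ and $\Delta_U=|U|/K$. A *system on $U$* is a set of triples $(t,B,W)$ with $t\in W\subseteq B\subseteq U$, together with integers $m_1,m_2$, such that:

- each pair $(t,B)$ is in at most $m_1$ triples, and each $t$ occurs with at most $m_2$ sets $B$;
- each triple carries walks to $r$ of total weight at most 1, whose fronts have energy $\lesssim1$;
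- if the *mass* of a walk is its weight divided by $m_1m_2$, then the masses have total congestion $\lesssim\Delta_U$.

Each $t$ has total mass at most 1. Its walks need not start at $t$. Let $d_B$ be the number of vertices occurring with $B$, divided by $K$.

The *plain system* on $U$ has the triples $(t,U,\{t\})$ and $m_1=m_2=1$. Its walks start at $t$ and come from Lemmas 4 and 5, with singleton batches, $g=1$ and $D=\Delta_U$.

A *position* is an occurrence of an arc on a walk. A *marking with bound $L$* marks at most $L$ front positions on each walk. For a given marking, let $x(t,B,W,e)$ be the total weight of the triple's marked positions on $e$. Define
$$x(t,B,e)=\frac1{m_1}\sum_Wx(t,B,W,e),\qquad x(t,e)=\frac1{m_2}\sum_Bx(t,B,e),$$
$$\lambda(B,e)=\sum_tx(t,B,e),\qquad\lambda(e)=\sum_tx(t,e).$$
The *profile* $(c_0,x_0,x_1,x_2,\lambda_1,\lambda_2,d)$ of a marked position is obtained by rounding
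$$\big(c(e),\ x(t,B,W,e),\ x(t,B,e),\ x(t,e),\ \lambda(B,e),\ \lambda(e),\ d_B\big)$$
up to powers of Λ. These numbers lie between $n^{-O(1)}$ and $n^{O(1)}$, so there are $(1/\delta)^{O(1)}$ profiles.

We form a tree of markings. Its root marks all front positions, with a power of Λ as its bound. A marking with bound $L>1$ has one child for each profile. On each walk, that child marks the first $L/\Lambda$ marked positions having the profile, and its bound is $L/\Lambda$.

A *signature* σ is a marking in this tree together with a profile. A *σ-position* is a position marked by that marking and having that profile. We say that σ *matures* on a walk at its $\lceil L/\Lambda\rceil$-th σ-position.

Assign a signature to each front position as follows. Starting at the root, move to the child given by the position's current profile for as long as that child exists and marks the position. The last marking and profile form its signature. By construction, *the signature of a position matures at or before that position*.

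The *type* of a walk lists the signatures that mature on it in order of maturity, with a fixed rule for ties. There are $(1/\delta)^{O(1/\delta)}$ signatures, and hence at most $\log n$ types.

The *exit* of a walk starting in $X$ is its first position in $\partial X$. Every walk that visits $X$ must cross $\partial X$. So each marking satisfies
$$\sum_{e:\ \text{tail in }X}\lambda(e)\lesssim Lk\Delta_U.\tag{2}$$

*Lemma 6:* If some $t$ has mass $\gtrsim1$ on walks where σ matures, then $x_2\lesssim x_1\lesssim x_0\lesssim c_0/L$.

*Proof:* The σ-positions of $t$ have total mass $\gtrsim L$. By averaging, some pair $(t,B)$ has σ-positions on $\gtrsim L/x_1$ arcs. Since $\sum_ex(t,e)\le L$, we get $x_2\lesssim x_1$.

Likewise, some triple has σ-positions on $\gtrsim L/x_0$ arcs. The bound $\sum_ex(t,B,e)\le L$ gives $x_1\lesssim x_0$, and the energy bound gives $Lx_0/c_0\lesssim1$. ∎

### 4.4 Covers from a Signature

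Call σ an *exit signature for $S'$* if $\gtrsim|S'|$ vertices of $S'$ have mass $\gtrsim1$ on walks that start in $X$ and whose exit has signature σ. By Lemma 5(c) and averaging, the plain system on $U$ has one for every nonempty $S'\subseteq U\cap X$.

For an exit signature, put
$$\gamma=c_0/x_2,\qquad u=c_0\Delta_U/\lambda_2.$$
The congestion bound gives $u\gtrsim1$. Lemma 6 gives
$$\gamma\gtrsim Lx_0/x_1\gtrsim L.\tag{3}$$

*Lemma 7:* Let σ be an exit signature for $S'\subseteq U\cap X$, and let $A=|S'|$. Then $S'$ has a cover with count $k/\gamma$ and volume $k\Delta_U/u$.

If $|U|\ll\alpha^2A$, put $N_0=k^2/A$ and $Z_0=k^2\Delta_U^2/A$. Then $S'$ also has covers with each of the following counts and volumes:
$$(N_0/\gamma,\ Z_0L/u),\qquad(N_0u/\gamma,\ Z_0),\qquad(N_0,\ Z_0).$$

*Proof:* **Cells.** For each arc $e$ whose values $c(e),\lambda(e)$ round to $c_0,\lambda_2$, list the *cell* $H_e$ of vertices $t$ whose value $x(t,e)$ rounds to $x_2$. Cells have size $\lesssim w$, where $w=\lambda_2/x_2=\gamma\Delta_U/u$. Each vertex is in $\lesssim L/x_2$ cells.

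We declare $\lesssim J$ cells *good*, in one of two ways. In each, $\gtrsim A$ vertices of $S'$ lie in at least $m$ good cells.

1. Take the cells with $e\in\partial X$. Then $J=k/c_0$ and $m\gtrsim1/x_2$.
2. Take the cells whose arc has its tail in $X$. Then $J=Lk\Delta_U/\lambda_2$ by (2). Since σ matures by the exit, $m\gtrsim L/x_2$.

With the first choice and weights $x_2$, Lemma 2 gives the first claim.

Now assume $|U|\ll\alpha^2A$. Applying (1) to the cover just found gives $A\lesssim k^2/\gamma$. Hence $w\lesssim k^2|U|/(AK)\ll K$. For either choice of good cells, we construct a cover with
$$\text{count }\ \frac{Jk}{Am}\qquad\text{and volume }\ \frac{Jk}{Am}\cdot\frac{wD}m,\tag{4}$$
where $D\lesssim L\Delta_U/x_2$. Substituting the two choices gives the first two pairs in the statement. For the third pair, use the second if $u\le\gamma$, and use the first together with (3) otherwise.

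**Paths.** Route the indicators of the cells by Lemma 4, with an integer parameter $D\lesssim L\Delta_U/x_2$. Scale the flows by a sufficiently large polynomial integer $M$ and round capacities up. Integrality gives $M$ simple paths from $t$ to $r$ for each pair $(t,H)$ with $t\in H$.

Split the arcs into parallel copies so that paths of one cell use distinct copies. Then $\partial X$ has $\lesssim kM$ copies, and $\lesssim kMD$ paths visit $X$.

**Picking.** Let $\mathcal Q_0$ contain all the paths. In round $i$, each $P\in\mathcal Q_i$ in turn scans its arc copies in order. At each copy it *picks* the paths $Q\in\mathcal Q_i$ using that copy. It skips $Q$ if, in this round, $Q$ has already been picked by a path of $P$'s cell or has been picked $2D$ times. The path $P$ stops as soon as it has $D$ picks.

Let $\mathcal Q_{i+1}$ consist of the paths picked $2D$ times. Then $|\mathcal Q_{i+1}|\le|\mathcal Q_i|/2$, so there are $O(\log n)$ rounds.

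For each round and each cell $H$, list two vectors, with entries capped at 1:

- $y_H(t)$ is the number of paths from $t$ picked by $H$, divided by $mM$;
- $y'_H(t)$ is the number of picks made by paths from $t$ whose target is also picked by $H$, divided by $mMD$.

Both vectors have sum $\lesssim wD/m$.

**Analysis.** For each of the $\gtrsim A$ vertices, fix exactly $m$ good cells containing it, and call the corresponding $mM$ paths good. For some round $i$, the set $\mathcal Q_i\setminus\mathcal Q_{i+1}$ contains $\gtrsim AmM$ good paths. Call these *active*. An active path never reaches the limit $2D$ in this round.

Suppose half the active paths still have fewer than $D$ picks after scanning their exit copy. There are $\lesssim kM$ exit copies. So half of these paths share their exit copy with $\gtrsim Am/k$ such paths, counting themselves. Paths on one copy belong to distinct good cells, and each of these cells picks every active path on that copy. Thus $\gtrsim AmM$ good paths are each picked by $\gtrsim Am/k$ good cells.

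Otherwise, half the active paths make all $D$ picks at or before their exit. The targets of these $\gtrsim AmMD$ picks all visit $X$, so there are $\lesssim kMD$ targets. Half of these picks therefore have a target that is picked by $\gtrsim Am/k$ distinct good cells.

Give each good cell weight $k/(Am)$, using $y_H$ in the first case and $y'_H$ in the second. A vertex has only $mM$ good paths, so the cap at 1 does not reduce their contribution. Lemma 2 gives (4). ∎

*Corollary 2 (Doubling):* A $(\mu,\nu)$-cover with $\mu\ll1$ and $\nu\ll\alpha$ yields a $(k\mu^2,\nu^2/\alpha)$-cover. Its potential is at most $\Phi^2$.

*Proof:* Assign each covered vertex of $S$ to one set containing it, and let $A_U$ vertices be assigned to $U$. By averaging, the sets with $A_U\gtrsim K/N$ and $|U|\lesssim A_UZ/K$ receive $\gtrsim K$ vertices.

For these sets $A_U\gg k$, so $|U|>K$. Also $|U|\ll\alpha^2A_U$. Apply Lemma 7 to their plain systems and add up the covers $(N_0,Z_0)$. The count is $\lesssim N^2k^2/K$ and the volume is $\lesssim Z^2/(\alpha^2K)$. ∎

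## 5 FINDING A CHEAP SET

Shrinking stops when the sets have size about $K$ or less. We then enlarge them by following flows, which may lose a factor $g$ in the potential. The main point is that this loss can be recovered: the same flows yield a new starting cover that is better by a factor $g$.

A *base* is a $(\mu,\nu)$-cover with $\mu\ll1$. A cover lies *under* a base if each of its sets is contained in a set of the base.

A number $g\ge1$ is *witnessed* if some constructed system on $V$ has an exit signature for $S$ with
$$\gamma u/L\gtrsim g\qquad\text{or}\qquad\gamma\gtrsim g.$$
The plain system witnesses $g=1$.

### 5.1 Growth

*Lemma 8:* Let $\mathcal B$ be a base with parameters $(\mu_{\mathcal B},\nu_{\mathcal B})$ and potential $\Phi_{\mathcal B}$. Consider a $(\mu,\nu)$-cover under $\mathcal B$ with $\nu\le\mu$, $\nu\ll1$ and potential Φ. Then, for some witnessed $g$, we obtain a cover under $\mathcal B$ of potential $\lesssim g\,\Phi_{\mathcal B}\,\Phi$.

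*Proof:* Since $\nu\le\mu$, we may replace the sets of the cover by their blocks. Choose for each block $W$ one $B\in\mathcal B$ containing it, and for each covered $t\in S$ one block containing it. Call the resulting pairs $(B,W)$ and triples $(t,B,W)$ *special*.

**Step 1: Making the special walks typical.** Start with all triples $(t,B,W)$ in which $B,W$ are listed, $t\in W\subseteq B$ and $|W|\le K$. Let $m_1$ and $m_2$ be the length of the list.

To *process* a collection of triples, first remove every $B$ with $d_B<1$, after testing the set of vertices that occur with it. This removes $\lesssim\alpha\mu_{\mathcal B}k\ll K$ special triples.

For each remaining $B$, apply Lemmas 4 and 5 with $g=1$ and $D=m_1d_B$. Each triple is a commodity with unit source at $t$, and there is one batch for each $W$. The weights belonging to $B$, divided by $m_1$, have congestion $\lesssim d_B$. Since $\sum_Bd_B\le m_2\Delta_V$, we obtain a system on $V$. As in (2),
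$$\sum_{e:\ \text{tail in }X}\lambda(B,e)\lesssim Lkd_B.\tag{5}$$
By Lemma 5(c), all but $\lesssim\nu K\ll K$ special triples have weight at least $1/2$ on walks that exit in the front.

Next, form a subcollection for every type ω and all powers of two $m_1',m_2'$:

1. Keep the triples with weight at least $1/(2\log n)$ on type ω.
2. Of these, keep those whose pair $(t,B)$ is in more than $m_1'/2$ and at most $m_1'$ kept triples.
3. Of these, keep those whose $t$ occurs with more than $m_2'/2$ and at most $m_2'$ sets $B$.

If $m_1'm_2'<m_1m_2/\Lambda$, process this subcollection recursively with the new bounds. The recursion has depth $O(1/\delta)$.

At each level, some choice retains a $1/\mathrm{polylog}(n)$ fraction of the special triples, each with weight at least $1/(2\log n)$ on type-ω walks that exit in the front. Follow these choices until $m_1'm_2'\ge m_1m_2/\Lambda$, and fix the system processed last. It has $\gtrsim K$ vertices $t\in S$ such that:

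(i) the special triple of $t$ has weight $\gtrsim1$ on type-ω walks that exit in the front;

(ii) $t$ has mass $\gtrsim1$ on type-ω walks, counted over all its triples.

**Step 2: Comparing the exits.** By averaging, we may assume that the exits in (i) have a common signature $\sigma_1$. We may also assume that the walks in (ii) either all have exit signature $\sigma_2$, or all have no exit in the front. Let $S^*$ be the remaining $\gtrsim K$ vertices.

*Case 1: $\sigma_2$ exists, and equals or precedes $\sigma_1$ in ω.* Put $\sigma=\sigma_2$. It is an exit signature for $S$, and it matures on the walks in (i) by their exit. On those walks, *select* all σ-positions up to and including the exit. Put $\ell=L$.

*Case 2: otherwise.* Put $\sigma=\sigma_1$. It matures on the walks in (ii) by their exit. On the walks in (i), select only the exit. Put $\ell=1$.

From now on, $L$ and the profile are those of σ. Lemma 6 applies in both cases. For $t\in S^*$, let $x_t^*(e)$ be the weight of its selected positions on $e$. Then $x_t^*(e)\le x_0$ and $\ell\lesssim\sum_ex_t^*(e)\le\ell$.

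**Step 3: The new cover.** Let $u_1=c_0d/\lambda_1\gtrsim1$. Put $\theta=\min\{u,u_1\}$ in Case 1 and $\theta=1$ in Case 2.

For each $B$, selected positions occur on $\lesssim\ell k\theta/c_0$ arcs. In Case 1 this follows from (2) and (5). In Case 2 it follows from $c(\partial X)\le k$.

Sets $B$ with selected positions belong to $\mathcal B$ and have size $\gtrsim dK$. Their number $N'$ therefore satisfies
$$N'\lesssim\alpha\min\{\mu_{\mathcal B},\ \nu_{\mathcal B}/d\}.$$
Put $a=\alpha/(N'\theta)$. The selected weight is $\gtrsim K\ell$, and it is spread over $\lesssim N'\ell k\theta/c_0$ pairs $(B,e)$. So half of it lies on *heavy* pairs, each carrying selected weight $\gtrsim c_0a$.

Let $f_{B,W}(e)=\sum_tx(t,B,W,e)$. Then $f_{B,W}(e)\lesssim c(e)$ and $\sum_ef_{B,W}(e)\le L|W|$. List the vectors
$$z_{B,W}(t)=\min\Big\{1,\ \frac{x_0}{\ell x_1c_0}\sum_{e:\ \lambda(B,e)\le\lambda_1}x(t,B,e)\,f_{B,W}(e)\Big\}.$$
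They are supported in $B$ and satisfy
$$|z_{B,W}|\le\frac{x_0}{x_1}\cdot\frac L\ell\cdot\frac d{u_1}\,|W|.$$
If the special triple of $t\in S^*$ uses $B$, then for every $W$,
$$z_{B,W}(t)\gtrsim\frac1{\ell c_0}\sum_ex_t^*(e)\,f_{B,W}(e).$$
The cap at 1 is harmless because the right side is $\lesssim1$.

For a heavy pair $(B,e)$, the sum of $f_{B,W}(e)$ over the special pairs $(B,W)$ is $\gtrsim c_0a$. Hence weights $1/a$ on the special pairs satisfy Lemma 2. We obtain a cover under $\mathcal B$ with parameters
$$\Big(\mu\mu_{\mathcal B}\,\theta,\ \ \nu\nu_{\mathcal B}\,\frac{x_0}{x_1}\cdot\frac L\ell\cdot\frac\theta{u_1}\Big).$$

In Case 1, its potential is $\Phi\Phi_{\mathcal B}$ times a factor $\lesssim ux_0/x_1$. By (3) this factor is $\lesssim\gamma u/L$, and σ is the required witness.

In Case 2, the factor is $x_0L/(x_1u_1)\lesssim\lambda_1/(x_1d)$, by Lemma 6. Put $g=\lambda_1/(x_1d)$. It remains to witness $g$ when $g>1$.

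**Step 4: The witness in Case 2.** We let each vertex continue along the walks of other vertices. For each marked position on $e$ belonging to $B$, take the remainder of its walk, starting with $e$, with its weight divided by $m_1$. Let $R_{B,e}$ be the sum of these flows. It has value $\lambda(B,e)$, and $\sum_eR_{B,e}$ has congestion $\lesssim Ld_B$.

Let $E_t$ consist of the pairs $(B,e)$ for which $x(t,B,e)$, $\lambda(B,e)$ and $d_B$ round to $x_1$, $\lambda_1$ and $d$. Define
$$\varphi_t=\frac{x_1}{L\lambda_1m_2}\sum_{(B,e)\in E_t}R_{B,e}.$$
These flows have the following properties.

- Each $\varphi_t$ has value $\lesssim1$, because each of at most $m_2$ sets $B$ contributes $\lesssim L/x_1$ arcs.
- Each $\varphi_t$ has congestion $\lesssim x_1d/\lambda_1=1/g$.
- Their sum has congestion $\lesssim\Delta_V$, because each pair $(B,e)$ is in $\lesssim\lambda_1/x_1$ sets $E_t$.
- For $t\in S^*$, an amount $\gtrsim1$ of $\varphi_t$ starts in $X$. Indeed, by (ii) and the definition of Case 2, the σ-positions of $t$ with tail in $X$ have mass $\gtrsim L$.

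The second and fourth properties give $g\lesssim k$, so $g\le K$. Scale the flows down by a factor $n^{o(1)}$ so that their values are at most 1. Apply Lemma 5 to their source vectors, with singleton batches, this $g$, and $D=g\Delta_V$.

The result is a system on $V$ with triples $(t,V,\{t\})$. By Lemma 5(c) and averaging, it has an exit signature for $S$. By Lemma 5(a), $x(t,e)\lesssim c(e)/g$ in this system. That signature therefore has $\gamma\gtrsim g$. ∎

### 5.2 Recovering the Loss

*Lemma 9:* If $g$ is witnessed, we obtain a base of potential $\lesssim\xi/g$.

*Proof:* Apply Lemma 7 to the witness, with $U=V$ and $S'=S$. Recall that $K=\rho\alpha^2$ and $|V|\le\xi\alpha^4$. The first cover of that lemma has parameters $(\rho/\gamma,\ \xi/(\rho u))$. If $\rho\le\sqrt\xi$, then $\kappa=1$, and this cover is a base of potential $\xi/(\gamma u)\lesssim\xi/g$.

Assume now that $\rho>\sqrt\xi$. Then $|V|\ll\alpha^2K$. With
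$$\mu_0=\rho/\alpha,\qquad\nu_0=\xi^2\alpha/\rho^2,$$
Lemma 7 provides covers with parameters
$$(\mu_0/\gamma,\ \nu_0L/u),\qquad(\mu_0u/\gamma,\ \nu_0),\qquad(\mu_0,\ \nu_0).\tag{6}$$

The set $V$ alone is a $(1/\alpha,\ \xi\alpha/\rho)$-cover. So (1) gives $\rho\lesssim\xi\alpha$, that is, $\mu_0\lesssim\xi$. Applying (1) to the third cover in (6) now gives $\nu_0\gtrsim1$, or
$$\rho\lesssim\xi\sqrt\alpha.\tag{7}$$
Every cover has $\Phi\lesssim\mu\nu\,\alpha^{1-\kappa}\le\mu\nu\max\{1,\rho\}$. Since $\mu_0\nu_0=\xi^2/\rho$, it follows that
$$\Phi\lesssim\xi\cdot\frac{\mu\nu}{\mu_0\nu_0}.\tag{8}$$
If $\gamma u/L\gtrsim g$, the first cover in (6) is therefore the required base.

Suppose instead that $\gamma\gtrsim g$. Take the first cover in (6) if $u>\sqrt g$, and the second otherwise. Its parameters satisfy
$$\mu_1\lesssim\mu_0/\sqrt g,\qquad\mu_1\nu_1\lesssim\mu_0\nu_0/\sqrt g.$$
By (8), its potential is $\Phi_1\lesssim\xi/\sqrt g$. Moreover $\mu_1\ll1$ and $\nu_1\lesssim\alpha\mu_1\nu_1\ll\alpha$.

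If $k\mu_1^2\le\xi$, Corollary 2 gives a base of potential at most $\Phi_1^2\lesssim\xi/g$.

If $k\mu_1^2>\xi$, then $k>\alpha$, since otherwise $k\mu_1^2\lesssim1/\alpha\ll\xi$. Thus $k^\kappa=\alpha$. Using $\sqrt g\lesssim\rho/(\alpha\mu_1)$ and then (7),
$$g\,\Phi_1\lesssim\sqrt g\;\frac{\xi^2}\rho\,\mu_1^{\kappa-1}\lesssim\frac{\xi^2}\alpha\,\mu_1^{\kappa-2}\le\frac{\xi^2}\alpha\Big(\frac k\xi\Big)^{1-\kappa/2}\le\frac{\xi\rho}{\sqrt\alpha}\lesssim\xi.$$
So the $(\mu_1,\nu_1)$-cover is itself the required base. ∎

### 5.3 Algorithm

> **Algorithm 2. Cheap Set**
>
> 1. List $V$ and the singletons.
> 2. Repeat steps 3–5 for $O(1/\varepsilon^2)$ rounds.
> 3. Apply the construction of Lemma 3 to every listed set.
> 4. Build all systems and vectors of Lemma 8 from the current list, trying every signature and both cases. Run Step 4 of its proof whenever $1<g\le K$.
> 5. Apply the construction of Lemma 7 to these systems and to the plain system of each listed set of size at least $K$. Try every signature and every $m$, and omit the picking procedure if a cell is larger than $K$.
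>
> Whenever a test fails, stop and return the resulting cheap set.

*Proof of Theorem 2:* Suppose that $X$ exists and no test fails. Let $g$ be witnessed, starting with $g=1$. Lemma 9 gives a base $\mathcal B$ of potential $\lesssim\xi/g$. Start with $\mathcal B$ as a cover under itself, and repeat the following two operations.

If $\nu\ge\mu$, apply Lemma 3, which does not increase the potential. We may always assume $Z\le nN$. Each shrinking divides $\nu/\mu$ by $K\ge\alpha$, so at most four occur in succession.

If $\nu<\mu$, then $\nu^{1+\kappa}\le\Phi\lesssim\xi$, so $\nu\ll1$. Apply Lemma 8, and let $g'$ be the number it witnesses. If $g'\le g/\sqrt\xi$, the potential is multiplied by a factor $\lesssim g'\xi/g\le\sqrt\xi$.

Potentials are always $\gtrsim1/n$. So within $O(1/\varepsilon)$ operations we reach a witnessed $g'>g/\sqrt\xi$. Restart with $g'$ in place of $g$. After $O(1/\varepsilon)$ restarts, Lemma 9 gives a base of potential $\ll1/n$, a contradiction.

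This argument uses $O(1/\varepsilon^2)$ constructions in sequence, all of which Algorithm 2 performs. Their number is constant, so the accumulated hidden factors remain $n^{o(1)}$. Hence some test fails once $n$ is sufficiently large. ∎

**Time complexity:** A round performs polynomially many flow computations and enlarges the list by at most a polynomial. Randomness is used only in Lemma 4, where the outcome is verified. The expected running time is therefore polynomial for fixed ε, and the approximation guarantee always holds.

## 6 CONCLUSION

The β-disruptor problem in directed graphs with arbitrary costs can be approximated within $O(n^{1/4+\varepsilon})$ without relaxing the disruption level. Under the Hypergraph Dense versus Random conjecture, this exponent is optimal for vertex deletion and for directed edge deletion, at every fixed $0<\beta<1$. Under that conjecture, the relaxation of β in [1] is therefore necessary for a polylogarithmic ratio.

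The algorithm is of theoretical interest, as its constants and the degree of its running time are very large. A practical algorithm with a comparable guarantee remains open.
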